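# On the decidability of terminal mean square stabilization for systems with time reversed Markov jump parameters and the dual observer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems driven by a Markov chain in reverse time. The question is whether a causal controller, which knows the horizon and pays no control cost, can make the mean square of the terminal state vanish as the horizon grows. We show that this is undecidable, even for $x(t+1)=2x(t)+b_{\theta(t)}u(t)$ in dimension three, with five fixed actuator directions and an ergodic chain started at a given state. For rational single-input plants with state matrix $aI$, $a>1$, we determine exactly which finite spanning sets of directions give a decidable problem. Depending on the set, the worst horizon needed for deadbeat control is at most linear, exponential, or not computably bounded in the number of modes. In forward time it is always at most linear. The same classification holds for observers of the dual noise-free Markov jump linear systems, with gains depending on time and on the current mode.

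## I. Introduction

This note is concerned with the systems introduced by Gutierrez and Costa [1]. A Markov chain $\eta$ on $\{1,\ldots,N\}$ is read backwards from a horizon $\ell$,

$$\theta(t)=\eta(\ell-t),\qquad 0\le t\le \ell, \tag{1}$$

and selects the parameters of

$$\Phi:\quad x(t+1)=A_{\theta(t)}x(t)+B_{\theta(t)}u(t),\qquad x(0)=x_0\in\Re^n. \tag{2}$$

In [1], the uncontrolled system is called mean square (MS) stable when $\mathbb E\|x(\ell)\|^2\to0$ as $\ell\to\infty$, and a spectral radius test is given. The finite horizon quadratic problem is solved by a coupled Riccati equation, which is dual to that of the linear minimum mean square estimator (LMMSE) of a standard Markov jump linear system (MJLS) [2], [3]. The chain and its initial distribution are unrestricted.

The natural next step is a test for whether control can *achieve* $\mathbb E\|x(\ell)\|^2\to0$. Such a test exists when every mode has positive initial probability (Remark 1). We show that none exists at the level of generality of [1]. The obstruction appears for the plant

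$$x(t+1)=2x(t)+b_{\theta(t)}u(t),\qquad b_i\in\{e_1,\,e_2,\,e_3,\,e_1-e_2,\,e_2-e_3\}\subset\Re^3, \tag{3}$$

with an irreducible aperiodic chain and a deterministic $\eta(0)$. No algorithm distinguishes the instances where $x(\ell)=0$ is attainable for all large $\ell$ from those where every controller leaves $\mathbb E\|x(\ell)\|^2\ge c\,(3.99)^\ell$ for some $c>0$. The open loop growth is $4^\ell$.

Both the dimension and the number of directions in (3) are minimal among plants of this form. This follows from our main result, Theorem 4.1, which classifies all finite spanning sets of rational directions.

For standard MJLS, the usual notion of MS-stabilizability is characterized by linear matrix inequalities [2], and finite time controllability goes back to [4]. Undecidability is known for boundedness of matrix products [5] and, through counter machines, for stability of piecewise affine maps [6]. In (3) all the state matrices coincide and the plant has no thresholds. The computation is instead carried out by the ranges of the Riccati iterates, which perform straightedge constructions in a projective plane.

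Doing arithmetic by such constructions is an idea of von Staudt, used for undecidability of word problems in [7]. The intermediate case of our classification is similar in spirit to synchronization of Markov decision processes, where exact timing also leads to PSPACE-completeness [8]. We know of no earlier undecidability result or classification for $\Phi$ or for the LMMSE recursion.

Section II fixes the notation. Section III reduces the problem to a Riccati equation and gives a test that applies when its ranges recur. The classification is proved in Section IV and transferred to observers in Section V. Section VI discusses its scope.

## II. Notation and problem setup

Let $\mathcal C^n$ be the space of $N$-tuples of $n\times n$ matrices. Products and the semidefinite order are taken element-wise. A prime denotes the transpose, $\dagger$ the pseudo-inverse, and $\Pi_V$ the orthogonal projection onto a subspace $V$.

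The chain $\eta$ has transition matrix $\mathcal P=[p_{ij}]$ and initial distribution $\mu$. We write $j\to i$ when $p_{ji}>0$. The state $x_0$ is independent of $\eta$, with $\mathbb E\{x_0x_0'\}=I$. As in [1], put

$$\mathcal D_i(Y)=\sum_j p_{ji}Y_j,\qquad \mathcal U_{Z,i}(Y)=\sum_jp_{ij}Z_jY_jZ_j'.$$

For a matrix $Y\ge0$, the shorted operator [9] is $Y/B=Y-YB(B'YB)^\dagger B'Y$. If $Y=ZZ'$, then $Y/B=Z\,\Pi_{\ker B'Z}\,Z'$. Hence

$$x'(Y/B)x=\min_u\,(x+Bu)'Y(x+Bu), \tag{4}$$

with minimizer $u=-(B'YB)^\dagger B'Yx$, and

$$\operatorname{Im}(Y/B)=\operatorname{Im}Y\cap\ker B',\qquad \Pi_V/B=\Pi_{V\cap\ker B'}. \tag{5}$$

Define the Riccati operator by $\mathcal R_i(Y)=A_i'\big(\mathcal D_i(Y)/B_i\big)A_i$. By (4), it is monotone, positively homogeneous, and continuous along decreasing sequences.

A control is *admissible* if $u(t)$ is a measurable function of $(x_0,\theta(0),\ldots,\theta(t))$. It may depend on $\ell$. Let $J_\ell$ be the infimum of $\mathbb E\|x(\ell)\|^2$ over admissible controls.

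**Definition 2.1.** $\Phi$ is *MS-stabilizable* if $J_\ell\to0$. It is *deadbeat* if $J_\ell=0$ for some $\ell$. The least such $\ell$ is its *settling horizon*.

For the classification, fix a rational $a>1$ and a finite set $\mathcal B\subset\mathbb Q^n$ of nonzero, pairwise non-parallel vectors spanning $\Re^n$. An *instance* is a system $\Phi$ with

$$A_i=aI,\qquad B_i=b_i\in\mathcal B,$$

and rational $\mathcal P,\mu$. It is *regular* if $\mathcal P$ is irreducible and aperiodic and $\mu$ is a point mass. Let $T(N)$ be the largest settling horizon of a deadbeat instance with at most $N$ modes.

A set of vectors *splits* if it is the disjoint union of two nonempty sets whose spans meet only at $0$. Splitting $\mathcal B$ as far as possible gives its *blocks*, which are the connected components of its matroid [10].

**Definition 2.2.** $\mathcal B$ is of *finite type* if every block of rank $r\ge3$ has exactly $r+1$ elements.

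Every $\mathcal B$ with $n\le2$ or $|\mathcal B|\le4$ is of finite type. The set in (3) is not, being a single block of rank three with five elements.

## III. Properties of the terminal cost

In this section $A$ and $B$ are arbitrary. Consider

$$S(0)=(\mu_1I,\ldots,\mu_NI),\qquad S(k+1)=\mathcal R(S(k)). \tag{6}$$

This is the equation of [1, Theorem 4.1] with identity terminal weight and zero running weights, indexed by the time to go.

**Lemma 3.1.** We have $J_\ell=\sum_i\operatorname{Tr}S_i(\ell)$. The infimum is attained by $u(t)=K_{\theta(t)}(\ell-t-1)x(t)$, where

$$K_i(k)=-\big(B_i'\mathcal D_i(S(k))B_i\big)^\dagger B_i'\mathcal D_i(S(k))A_i. \tag{7}$$

The subspaces $V_i(k)=\operatorname{Im}S_i(k)$ satisfy

$$V_i(k+1)=A_i'\Big(\ker B_i'\cap\sum_{j\to i}V_j(k)\Big). \tag{8}$$

*Proof.* Fix $x_0$ and an admissible control. Along a mode sequence $i_0,i_1,\ldots$, the state $x(t)$ depends only on $i_0,\ldots,i_{t-1}$. Put

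$$\Gamma_t=\sum_{i_0,\ldots,i_t}\Big(\prod_{s<t}p_{i_{s+1}i_s}\Big)\,x(t)'S_{i_t}(\ell-t)\,x(t).$$

Then $\Gamma_0=\sum_ix_0'S_i(\ell)x_0$ and $\Gamma_\ell=\mathbb E\{\|x(\ell)\|^2\mid x_0\}$. Summing over $i_{t+1}$ in $\Gamma_{t+1}$ produces the term

$$x(t+1)'\,\mathcal D_{i_t}(S(\ell-t-1))\,x(t+1).$$

By (4), $\Gamma_{t+1}\ge\Gamma_t$, with equality for the stated feedback. Taking expectations gives the formula for $J_\ell$. Equation (8) follows from (5), because the range of a sum of positive semidefinite matrices is the sum of their ranges. ∎

Thus $J_\ell=0$ exactly when $V(\ell)=0$, and this persists for larger horizons. Only the zero patterns of $\mathcal P$ and $\mu$ matter for $V$, so $T(N)$ is finite.

The next lemma uses a Collatz–Wielandt type of argument, familiar from nonlinear Perron–Frobenius theory [11].

**Lemma 3.2.** Suppose that $V_i(k_0+d)\subset V_i(k_0)$ for all $i$, for some $k_0\ge0$ and $d\ge1$. Let $\Pi=(\Pi_{V_i(k_0)})_i$. Then $\Phi$ is MS-stabilizable if and only if some $Z\in\mathcal C^n$ satisfies

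$$Z=\Pi Z\Pi\ge0,\qquad \mathcal R^d(Z)+\Pi\le Z. \tag{9}$$

*Proof.* Write $\mathcal G=\mathcal R^d$ and $\mathcal F=\{Z\ge0:Z=\Pi Z\Pi\}$. Since $S(k_0)$ lies between two positive multiples of $\Pi$, the hypothesis gives $\mathcal G(\mathcal F)\subset\mathcal F$. By monotonicity and homogeneity, $S(k)\to0$ is equivalent to $\mathcal G^r(\Pi)\to0$.

If (9) holds, then $\Pi\le Z\le c\Pi$ for some $c>1$. Therefore $\mathcal G(Z)\le(1-1/c)Z$, and $\mathcal G^r(\Pi)\to0$.

Conversely, choose $s\ge1$ with $\mathcal G^s(\Pi)\le\Pi/2$, and put $\mathcal G_\varepsilon(Y)=\mathcal G(Y)+\varepsilon\Pi$. As $\varepsilon\downarrow0$, the tuple $\mathcal G_\varepsilon^s(\Pi)$ decreases within $\mathcal F$ to $\mathcal G^s(\Pi)$. Fix $\varepsilon>0$ such that $\mathcal G_\varepsilon^s(\Pi)\le\Pi$.

The sequence $Z^{(r)}=\mathcal G_\varepsilon^r(0)$ increases, and $Z^{(rs)}\le\Pi$. It therefore has a limit $Z$ with $\varepsilon\Pi\le Z\le\Pi$. For each $\delta\in(0,1)$ we eventually have $Z^{(r)}\ge(1-\delta)Z$, so

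$$Z\ge Z^{(r+1)}\ge(1-\delta)\mathcal G(Z)+\varepsilon\Pi.$$

Letting $\delta\to0$ shows that $Z/\varepsilon$ satisfies (9). ∎

**Remark 1.** If all $\mu_i>0$, Lemma 3.2 applies with $k_0=0$, $d=1$ and $\Pi=I$. By (4) and the Lyapunov criterion [2, Chapter 3], condition (9) then says that $\mathcal U_{A+BK}$ has spectral radius below one for some constant gains $K$. The subspaces in (8) decrease with $k$, so the settling horizon, if finite, is at most $nN$.

The last bound also holds for a standard MJLS with *any* initial distribution. Its Riccati recursion has $p_{ij}$ in place of $p_{ji}$ and starts from $(I,\ldots,I)$, while $\mu$ only weights the final traces. Reversing time moves $\mu$ into the initial condition of the nonlinear recursion (6), so the ranges need no longer decrease.

## IV. The stabilizability problem

For an instance, (8) becomes

$$V_i(k+1)=b_i^\perp\cap\sum_{j\to i}V_j(k). \tag{10}$$

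A *network* is a finite directed graph with labels $b_i\in\mathcal B$ and a start node. It evolves by (10), beginning with $\Re^n$ at the start node and $0$ elsewhere. It *dies* if $V(k)=0$ for some $k$, and the least such $k$ is its *lifetime*. It has *margin* $\kappa\in(0,1]$ if, for all $i$ and $k$, every nonzero eigenvalue of $\sum_{j\to i}\Pi_{V_j(k)}$ is at least $\kappa$.

**Lemma 4.1.** From a network with $N_0$ nodes and an integer $L\ge1$, one can construct a regular instance with $LN_0+n$ modes such that:

(a) if the network dies, the instance is deadbeat, with settling horizon at least the lifetime;

(b) if the network has margin $\kappa$ and does not die, then $J_\ell\ge a^{2\ell}\gamma^{\lceil\ell/L\rceil}$ for all $\ell$, where $\gamma=\kappa/(N_0+1)$.

*Proof.* Replace node $i$ by modes $(i,1),\ldots,(i,L)$, all labelled $b_i$. Add modes $\sigma_1,\ldots,\sigma_n$, labelled by a basis contained in $\mathcal B$. The transitions are as follows.

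- From $(i,l)$ with $l<L$, go to $(i,l+1)$.
- From $(j,L)$, choose uniformly in $\{(i,1):j\to i\}\cup\{\sigma_1\}$.
- From $\sigma_r$ with $r<n$, go to $\sigma_{r+1}$.
- From $\sigma_n$, choose uniformly among all modes.

Start at $(\iota,L)$, where $\iota$ is the start node. Every mode leads to $\sigma_n$, so the instance is regular.

By induction on time, the subspace at $\sigma_r$ is orthogonal to the labels of $\sigma_1,\ldots,\sigma_r$. Thus $\sigma_n$ always carries $0$, and the added modes do not affect the others. At time $kL$, mode $(i,L)$ consequently carries the network value $V_i(k)$, and the modes $(i,l)$ with $l<L$ carry $0$. If the network dies, the added modes become empty within $n$ further steps. This proves (a).

Since $J_\ell$ is $a^{2\ell}$ times its value for $a=1$, we take $a=1$ to prove (b). We claim that

$$S_{(i,L)}(kL)\ge\gamma^k\,\Pi_{V_i(k)}.$$

This holds for $k=0$. If it holds for $k$, then, with $U=\sum_{j\to i}V_j(k)$,

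$$\mathcal D_{(i,1)}(S(kL))\ge\frac{\gamma^k}{N_0+1}\sum_{j\to i}\Pi_{V_j(k)}\ge\gamma^{k+1}\Pi_U.$$

By (5), $S_{(i,1)}(kL+1)\ge\gamma^{k+1}\Pi_{V_i(k+1)}$. The next $L-1$ transitions have probability one and the same label, so they preserve this bound.

Hence $J_{kL}\ge\gamma^k$ if the network does not die. Finally, $J_\ell$ is nonincreasing when $a=1$, because $\sum_i\mathcal R_i(Y)\le\sum_i\mathcal D_i(Y)=\sum_iY_i$. ∎

We describe networks by programs. A *gate* returns the sum of its input subspaces intersected with a fixed $b^\perp$, $b\in\mathcal B$. An empty sum is $0$. A *program* has a list of *registers* and two acyclic circuits of gates:

- The first computes the initial register values from $\Re^n$, which is fed only to gates with no other input.
- The second computes the next register values from the current ones.

Each register has one output gate in each circuit, and these two gates have the same label.

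A value can be delayed by passing it through a further gate with the same label. We can thus arrange each circuit in layers, with all its outputs in the last layer. Now identify the two output gates of each register with each other and with the corresponding input of the second circuit. The result is a network in which at most one layer is nonzero at any time.

This network executes the program, and it dies exactly when all registers eventually vanish. Delays do not affect the margin. Our circuits will have bounded depth, so delays increase their size (gates and wires) by only a constant factor.

**Lemma 4.2.** If $\mathcal B$ is of finite type, there is a finite family $\mathcal L$ of subspaces that contains $0$ and $\Re^n$ and is closed under sums and under intersection with each $b^\perp$, $b\in\mathcal B$.

*Proof.* Let $F_j$ be the orthogonal complement of all blocks except the $j$-th. Then $\Re^n=\bigoplus_jF_j$. Both operations act separately on the summands of a subspace $\bigoplus_jU_j$ with $U_j\subset F_j$. It suffices to treat one block.

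If its rank is at most two, take $0$, $F_j$ and the subspaces $F_j\cap b^\perp$.

Otherwise the block satisfies a single relation $\sum_b\lambda_bb=0$, and all $\lambda_b\neq0$ because it does not split. The map $z\mapsto(\lambda_b\,b'z)_b$ identifies $F_j$ with the vectors $y$ whose coordinates sum to zero. It identifies $F_j\cap b^\perp$ with those having $y_b=0$.

To each partition of the block, associate the space of vectors that sum to zero on every class. The sum of two such spaces corresponds to the join of the partitions. Intersection with $\{y_b=0\}$ makes $b$ a singleton class. These spaces form the required family. ∎

In the two simulations below, all signals after initialization lie in a subspace $F$ obtained by intersecting some of the hyperplanes $b^\perp$. We name each gate by the intersection of its hyperplane with $F$. Two of these intersections, $H_1$ and $H_2$, will satisfy $H_1+H_2=F$.

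A *flag* is a pair of wires carrying either $(H_1,H_2)$, when it is *on*, or $(0,0)$, when it is *off*. Feeding a flag $\Omega$ to a gate means feeding both wires, whose sum is $F$ or $0$. The initial circuit can produce $F$, and hence a flag that is on.

**Lemma 4.3.** Suppose $\mathcal B$ is not a basis. Fix a deterministic Turing machine that stays within the cells of its input and stops only by accepting. For an input of length $d$, one can construct in polynomial time a network with $O(d)$ nodes that dies if and only if the machine accepts. Its lifetime is at least the running time, and it has a margin independent of the input.

*Proof.* Choose a basis in $\mathcal B$. Any further vector of $\mathcal B$ has nonzero coefficients on at least two basis vectors. Fix such a vector and two such basis vectors, and let $F$ be the orthogonal complement of the other $n-2$ basis vectors. The three chosen vectors cut $F$ in distinct one-dimensional subspaces $H_1,H_2,H_3$.

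The OR of flags is their wire by wire sum. For the AND of $(X_1,X_2)$ and $(Y_1,Y_2)$, compute $U=H_3\cap(X_1+Y_2)$, which is nonzero only when both flags are on. Then output

$$\big(H_1\cap(U+Y_2),\;H_2\cap(U+X_1)\big).$$

Encode a configuration by a bounded number of bits per cell, recording the symbol and, if the head is there, the machine state. Store each bit and its complement as flags, as in [12]. Each updated flag is then a bounded AND/OR expression in the flags of three adjacent cells.

Let the *running* flag be the OR, over all cells, of "the head is here in a non-accepting state". Take the AND of every updated flag with the running flag. The program follows the machine until it accepts, and then all registers vanish.

The circuits have bounded depth and size $O(d)$. At most one input of the long OR is on. The lists of nonzero inputs to gates therefore belong to a fixed finite set, which gives the margin. ∎

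We now turn to sets that are not of finite type. In a three-dimensional space $F$ we use projective language: *points* and *lines* are subspaces of dimension one and two.

**Lemma 4.4.** If $\mathcal B$ is not of finite type, some intersection $F$ of hyperplanes $b^\perp$ has dimension three and is cut by five further such hyperplanes in distinct lines, no four of them concurrent. (The empty intersection is $\Re^n$.)

*Proof.* Some block has rank $r\ge3$ and at least $r+2$ elements. Choose a basis $\beta_1,\ldots,\beta_r$ in it, and extend this to a basis of $\Re^n$ within $\mathcal B$.

The remaining vectors of the block have supports of size at least two in this basis. Since the block does not split, these supports cover $\{1,\ldots,r\}$ and their intersection graph is connected. They are not all the same pair. Hence two of the vectors, $y$ and $z$, have intersecting supports whose union has at least three elements.

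Take $i$ in both supports. Since $y$ and $z$ are not parallel, there is $j$ with $y_iz_j\ne y_jz_i$. Choose a third index $k$ as follows:

- if $y_j=0$, take $k$ in the support of $y$;
- if $z_j=0$, take $k$ in the support of $z$;
- otherwise, take $k$ in either support.

Restricted to $\{i,j,k\}$, the vectors $y$ and $z$ are not parallel, each has at least two nonzero coordinates, and together they use all three coordinates.

Let $F$ be the orthogonal complement of all basis vectors except $\beta_i,\beta_j,\beta_k$. As functionals on $F$, the vectors $\beta_i,\beta_j,\beta_k,y,z$ are nonzero and pairwise non-parallel, and any four of them have rank three. ∎

A *vertex* is the intersection of two of these five lines.

**Lemma 4.5.** For five lines as in Lemma 4.4:

(a) The vertices off any one of the lines span $F$.

(b) The lines can be numbered $H_1,\ldots,H_5$, and vertices $f,g$ off $H_1\cup H_2$ can be chosen, with the following property. The points defined by

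$$v_0=H_1\cap H_3,\qquad w_c=H_2\cap(v_c+f),\qquad v_{c+1}=H_1\cap(w_c+g) \tag{11}$$

all differ from $O=H_1\cap H_2$, and the points $v_c$ with $c\ge1$ avoid a neighbourhood of $v_0$.

*Proof.* (a) Send the given line to infinity. Among the other four, no three are parallel and not all are concurrent. If they have only two directions, they form a parallelogram. Otherwise take three with distinct directions. If these do not form a triangle, they share a point that the fourth misses, and the fourth forms a triangle with two of them. In each case there are three non-collinear finite vertices.

(b) Projection from a point off $H_1\cup H_2$ is an affine bijection from $H_1\setminus\{O\}$ to $H_2\setminus\{O\}$. Different centres give different bijections. Thus (11) reads $v_{c+1}=\varphi(v_c)$ for an affine map $\varphi$ of the real line $H_1\setminus\{O\}$, and $\varphi$ is not the identity if $f\ne g$. It suffices to make $\varphi$ increasing with $\varphi(v_0)\ne v_0$, since the orbit is then strictly monotone.

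Suppose first that at most one point lies on three lines. Choose $H_1,H_2$ through that point if it exists, and arbitrarily otherwise. The other three lines form a triangle with vertices off $H_1\cup H_2$. Two of the three corresponding projections have the same orientation. Take their centres as $f$ and $g$, so that $\varphi$ is increasing. At least two sides of the triangle miss $O$, and they meet $H_1$ at distinct points. At most one of these points is fixed by $\varphi$, so we can choose $H_3$ as required.

Now suppose there are two triple points. They share a line, so we may write them as $O=H_1\cap H_2\cap H_5$ and $v_0=H_1\cap H_3\cap H_4$. Take $f=H_5\cap H_3$ and $g=H_5\cap H_4$. These are distinct and lie off $H_1\cup H_2$. With $H_5$ at infinity, the two projections are parallel projections between parallel lines. Hence $\varphi$ is a nonzero translation. ∎

For (3), one may take $H_1,\ldots,H_5$ orthogonal to $e_2,\ e_2-e_3,\ e_1,\ e_1-e_2,\ e_3$, respectively. Then $v_c$ is spanned by $(-c,0,1)'$.

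A *two-counter machine* has counters $c_1,c_2\ge0$, both initially zero, and finitely many instructions of three kinds:

- increase $c_r$ and go to a specified instruction;
- if $c_r=0$, go to one specified instruction, and otherwise decrease $c_r$ and go to another;
- halt.

These have one, two and no *branches*, respectively. Whether a given machine halts is undecidable [13].

**Lemma 4.6.** Suppose $\mathcal B$ is not of finite type. From a two-counter machine one can construct a network that dies if and only if the machine halts. Its lifetime is at least the running time, and it has a margin depending only on $\mathcal B$.

*Proof.* Work in the space $F$ of Lemmas 4.4 and 4.5. We use three small circuits.

*Vertices.* For a vertex $s=H_i\cap H_j$ and a flag $\Omega$, put $s[\Omega]=H_i\cap(H_j\cap\Omega)$. This is $s$ when $\Omega$ is on and $0$ when it is off.

*Turning a point into a flag.* Let a wire $W$ carry either a prescribed vertex $s$ or $0$, with $W=0$ whenever $\Omega$ is off. Choose one of the five lines, $G$, that misses $s$. By Lemma 4.5(a), there are vertices $s_1,s_2$ off $G$ with $s+s_1+s_2=F$. Consider the three subspaces

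$$W,\qquad G\cap(W+s_1[\Omega]),\qquad G\cap(W+s_2[\Omega]).$$

If $W=0$, they all vanish. If $W=s$, the last two are points other than $s$ on the lines $s+s_1$ and $s+s_2$, so the three span $F$. Feeding them to an $H_1$ gate and an $H_2$ gate yields a flag $\operatorname{Flag}(W,\Omega)$, which is on exactly when $W\ne0$.

*Moving a counter.* For $\delta=1,0,-1$, let $(s_1,s_2)$ be $(f,g)$, $(f,f)$, $(g,f)$, respectively. Put

$$\operatorname{Move}_\delta(W,\Omega)=H_1\cap\Big(s_2[\Omega]+\big(H_2\cap(s_1[\Omega]+W)\big)\Big).$$

If $\Omega$ is on, $W=v_c$ and $c+\delta\ge0$, the result is $v_{c+\delta}$ by (11). If $\Omega$ is off and $W$ is $0$ or some $v_c$, the result is $0$, because $v_c$ is not on $H_2$.

*The program.* Give each instruction $q$ a flag $\Omega_q$ and two registers $W_{q,1},W_{q,2}$ with output gates $H_1$. The configuration $(q,c_1,c_2)$ is represented by $\Omega_q$ on, $W_{q,r}=v_{c_r}$, and all other registers zero. The vertex circuit produces the initial configuration from a flag that is on.

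Fix one of the five lines, $G_0$, that misses $v_0$. For each branch $e$ of an instruction $q$ acting on counter $r$, define

$$\Omega_e=\begin{cases}
\Omega_q,&\text{increment},\\
\operatorname{Flag}(H_3\cap W_{q,r},\ \Omega_q),&\text{zero branch},\\
\operatorname{Flag}\big(G_0\cap(W_{q,r}+v_0[\Omega_q]),\ \Omega_q\big),&\text{nonzero branch}.
\end{cases}$$

If $q$ is not the current instruction, these flags are off. Suppose it is current and $c_r=c$. Then $H_3\cap v_c$ equals $v_0$ for $c=0$ and vanishes otherwise. Also, $G_0\cap(v_c+v_0)$ vanishes for $c=0$ and equals the vertex $G_0\cap H_1$ otherwise. Thus $\Omega_e$ is on exactly when the machine takes branch $e$.

Let $q(e)$ be the source of $e$, and let $\delta_r(e)$ be its change to counter $r$. Update the registers by

$$\Omega_q\leftarrow\sum_{e\text{ entering }q}\Omega_e,\qquad
W_{q,r}\leftarrow\sum_{e\text{ entering }q}\operatorname{Move}_{\delta_r(e)}(W_{q(e),r},\Omega_e),$$

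where flags are added wire by wire. Each sum has at most one nonzero term. The new registers represent the next configuration, except after a halt instruction, when they all vanish.

*The margin.* Make the auxiliary choices above once and for all. Apart from finitely many fixed lists, the nonzero inputs of a gate are then one of the following:

- a single subspace;
- a point of $H_1\cup H_2$ together with $f$ or $g$;
- the pair $v_c,v_0$, with $c\ge1$.

For two distinct points at angle $\psi\in(0,\pi/2]$, the sum of their projections has nonzero eigenvalues $1\pm\cos\psi$. In the second case the angles are bounded away from zero because $f$ and $g$ lie off $H_1\cup H_2$. In the third case they are bounded away from zero by Lemma 4.5(b). This gives a margin independent of the machine. ∎

**Theorem 4.1.** Fix $a>1$ and $\mathcal B$ as in Section II, and consider the instances $x(t+1)=ax(t)+b_{\theta(t)}u(t)$ with $b_i\in\mathcal B$.

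(i) If $\mathcal B$ is a basis, then $T(N)\le N$. The deadbeat property and MS-stabilizability are decidable in polynomial time.

(ii) If $\mathcal B$ is of finite type and is not a basis, then $T(N)=2^{\Theta(N)}$. The deadbeat property is PSPACE-complete, and MS-stabilizability is decidable and PSPACE-hard.

(iii) If $\mathcal B$ is not of finite type, then $T$ has no computable upper bound. Both properties are undecidable.

The lower bounds hold for regular instances. For each fixed $\alpha\in(1,a)$, the hardness and undecidability statements remain true under the promise that

$$\text{either}\quad J_\ell=0\ \text{ for all large }\ell,\qquad\text{or}\quad\inf_\ell\ \alpha^{-2\ell}J_\ell>0. \tag{12}$$

*Proof.* (i) In the coordinates given by $\mathcal B$, the plant consists of $n$ scalar systems. The coordinate along $b$ can be set to zero when the actuator $b$ occurs, and otherwise it is multiplied by $a$. Thus $J_\ell$ is within constant factors of

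$$a^{2\ell}\sum_{b\in\mathcal B}\Pr\big(b_{\eta(k)}\ne b\ \text{ for }1\le k\le\ell\big).$$

Suppose a path $\eta(1),\ldots,\eta(N)$ of positive probability avoids $b$. Either it repeats a mode or it shows that no mode is labelled $b$. In both cases arbitrarily long paths avoid $b$. Hence $T(N)\le N$, and the deadbeat property is checked by a graph search.

Let $\mathcal P_b$ be the restriction of $\mathcal P$ to the modes that occur on positive probability paths $\eta(1),\ldots,\eta(k)$ avoiding $b$. The displayed expression tends to zero exactly when each $a^2\mathcal P_b$ has spectral radius below one. This is the feasibility of the linear program $y\ge0$, $y\ge a^2\mathcal P_by+\mathbf 1$.

(ii), *upper bounds.* By Lemma 4.2, recursion (10) evolves in the finite set $\mathcal L^N$. Therefore $T(N)\le|\mathcal L|^N$, and the deadbeat property can be checked in polynomial space.

Running (10) also finds $k_0$ and $d\ge1$ with $V(k_0+d)=V(k_0)$. Lemma 3.2 then reduces MS-stabilizability to (9). By (4), this is a first order statement over the reals with rational coefficients, so it is decidable by Tarski's theorem [14].

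(ii) and (iii), *lower bounds.* We may increase $\alpha$ to a rational number below $a$, and take the margins in Lemmas 4.3 and 4.6 to be rational. Apply Lemma 4.1 with the least $L\ge1$ such that $(\alpha/a)^{2L}\le\gamma$. Then $L=O(\log N_0)$. If the network dies, the instance is deadbeat. If it does not, then

$$J_\ell\ge a^{2\ell}\gamma^{\ell/L+1}\ge\gamma\,\alpha^{2\ell}.$$

So the instance is regular and satisfies (12). It is MS-stabilizable, equivalently deadbeat, exactly when the network dies.

There is a fixed machine as in Lemma 4.3 whose acceptance problem is PSPACE-complete [15], rejection being replaced by an infinite loop. This gives the hardness in (ii). Next, take a machine that counts in binary through $2^d$ values on $d$ cells and then accepts. With $L=1$, it gives an instance with $O(d)$ modes and settling horizon at least $2^d-1$. Hence $T(N)=2^{\Omega(N)}$.

In case (iii), Lemma 4.6 reduces the halting problem to either property. A computable upper bound on $T$ would give a computable bound on the running time of every halting two-counter machine, which would decide halting. ∎

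## V. The dual observer problem for standard MJLS

With the time indexing of [1, Section V], consider the noise-free MJLS

$$z(k+1)=az(k),\qquad y(k)=b_{\eta(k+1)}'z(k),$$

where $z(0)$ is independent of $\eta$ and $\mathbb E\{z(0)z(0)'\}=I$. The observers over which the LMMSE is optimized have the form

$$\hat z(k+1)=a\hat z(k)+K^{\mathrm f}_{\eta(k+1)}(k)\big(y(k)-b_{\eta(k+1)}'\hat z(k)\big),\qquad \hat z(0)=0, \tag{13}$$

with deterministic gains $K_i^{\mathrm f}(k)$. Write $\tilde z=\hat z-z$.

**Theorem 5.1.** Every observer (13) satisfies $\mathbb E\|\tilde z(k)\|^2\ge J_k$, and a single gain sequence attains equality for all $k$. Consequently, Theorem 4.1 also classifies the existence of an observer (13) whose error tends to zero in mean square, or vanishes at a fixed finite time. Both questions are undecidable for the five sensor directions in (3).

*Proof.* Put $Y_i(k)=\mathbb E\{\tilde z(k)\tilde z(k)'\,\mathbf 1_{\eta(k)=i}\}$ and $M_i=aI-b_iK_i^{\mathrm f}(k)'$. The Markov property gives

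$$Y_i(0)=\mu_iI,\qquad Y_i(k+1)=M_i'\,\mathcal D_i(Y(k))\,M_i.$$

By (4) and induction, $Y(k)\ge S(k)$. Equality holds for $K_i^{\mathrm f}(k)=-K_i(k)'$, with $K_i(k)$ as in (7). Taking traces and using Lemma 3.1 completes the proof. ∎

**Remark 2.** In this form the chain runs forward and no horizon is given in advance. The undecidable case lies between two decidable ones.

- If the gains depend only on the current mode, the error moments follow a linear time-invariant recursion. Their convergence is a semialgebraic condition on the gains, so [14] applies.
- If the gains may depend on the entire mode history, we reach the Kalman filter end of the family in [16]. Its mean square error here is $a^{2k}$ times the expected codimension of $\operatorname{span}\{b_{\eta(1)},\ldots,b_{\eta(k)}\}$. The mode and this span form a finite Markov chain, so convergence is a spectral radius condition.

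The classification is summarized in Table I.

| Directions $\mathcal B$ | $T(N)$ | Deadbeat control or observer | MS-stabilizability or observer convergence |
|---|---|---|---|
| Basis | at most $N$ | polynomial time | polynomial time |
| Other finite type | $2^{\Theta(N)}$ | PSPACE-complete | decidable, PSPACE-hard |
| Not of finite type | no computable bound | undecidable | undecidable |

*Table I. Classification for state matrix $aI$ and a single jumping actuator or sensor.*

## VI. Concluding remarks

The stability test of [1] cannot be extended to a stabilizability test for arbitrary initial distributions. This remains so for ergodic chains, a single input, dimension three and a common scalar state matrix. Within the class of Section II, a test exists exactly when the directions are of finite type. Outside finite type, (12) also rules out approximating the optimal rate $\limsup_\ell J_\ell^{1/(2\ell)}\in[0,a]$ with any additive error smaller than $a/2$.

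These results concern the terminal state, as does the stability notion of [1]. They impose no bound on intermediate states and involve no control penalty or, dually, no noise. We have not settled whether boundedness of the optimal quadratic cost is decidable when the control weight is positive definite. The exact complexity of MS-stabilizability in Theorem 4.1(ii) is also left open.
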